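# A Golden-Ratio Limit on Memoryless Controller Learning for Nonlinear Systems with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the horizon dependence of PAC–Bayes control guarantees can be improved for systems $x_{t+1}=g(x_t)\theta+u_t+w_t$ in $\mathbb R^m$. The scalar nonlinearity $g$ has magnitude of order $\|x\|^p$ at infinity, with $p>1$. The parameter $\theta$ is drawn once per trajectory from a bounded density with bounded support, and the disturbances are Gaussian. On these systems, the second-moment constant of a recent guarantee is at least $\exp(cTp^T)$ for large horizons $T$. We prove that, if $p$ exceeds the golden ratio, every memoryless time-varying controller has expected quadratic cost at least $\exp(cT\gamma^T)$ for large $T$, where $\gamma=\sqrt{p(p-1)}$. The bound covers every library and posterior, and it persists when a supervisor that knows $\theta$ switches among up to $e^{cT}$ controllers. For a known staircase nonlinearity, a two-periodic controller attains this rate up to the constant $c$, and has cost linear in $T$ below the golden ratio. Below the golden ratio, linear cost is also attained for every known $g$ when $m$ is large enough in terms of $p$. By comparison, the classical critical exponent for controllers with memory is $4$.

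## I. Introduction

Superlinear terms with uncertain coefficients occur in many control models, including those with aerodynamic drag, hardening springs, or reaction kinetics. In discrete time, such terms can limit what feedback is able to achieve. Guo [2] showed that the growth exponent $4$ is critical for stabilizing a scalar plant with one unknown coefficient under Gaussian noise. The same threshold holds for bounded noise [3], and a polynomial criterion governs several coefficients [4]. When the exponent is also unknown, the threshold becomes $3\sqrt3/2$ [5]. In all these results, the controller may use its entire observation history.

We consider the setting in which one feedback law is learned offline and then deployed on a population of systems. The PAC–Bayes framework [6] certifies such laws from finitely many trajectories. It has been applied to robotic policies [7], to stabilizing nonlinear controllers [8], and to linear systems with unbounded quadratic costs [9], [10].

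Luo, Pu, Manton, and Zhu [1] recently extended this approach to polynomially growing dynamics and finite libraries of memoryless controllers $u_t=\pi_t(x_t)$. For superlinear dynamics, the constant in their bound is doubly exponential in the horizon. They attribute its conservativeness to worst-case growth estimates and propose tightening it as future work. However, no valid certificate can be smaller than the cost of the best controller in the class. This raises the question of whether a good choice of library can remove the doubly exponential growth.

Existing results do not answer this question. Impossibility theorems for general causal controllers say nothing about our plant for exponents below $4$. Static feedback is known to fail on certain compact families of linear systems [11], but a time-varying law has a further option. As in Witsenhausen's counterexample [12], it can use the plant state to send information to its later stages. A lower bound must account for every such signaling scheme.

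We show that this signaling cannot stabilize the plant when the growth exponent exceeds the golden ratio, and that the value is sharp over the class of nonlinearities considered. To our knowledge, the threshold and the associated growth rate are new.

### A. Contributions

The following results hold under Assumptions 1 and 2 below.

- For $p>(1+\sqrt5)/2$, we prove a lower bound $\exp(cT[p(p-1)]^{T/2})$ on the expected cost of every memoryless controller at large horizons. It holds in every dimension and extends to switching among $e^{cT}$ controllers.
- Given $g$, we construct a memoryless controller that alternately probes and cancels the unknown term. For a staircase nonlinearity, it shows that the base $p$ in the constant of [1] can be lowered to exactly $\sqrt{p(p-1)}$ above the golden ratio. Below it, the constant can be lowered to $O(T^2)$.
- For every known $g$, including $g(x)=\|x\|^p$, the threshold and the base achieved by the construction converge to those of the lower bound as the dimension increases.

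### B. Notation

The maximum norm is $|x|$, the Euclidean norm is $\|x\|$, and $\langle x\rangle:=\max\{1,|x|\}$. Lebesgue measure is denoted by $\operatorname{vol}$, and all maps are Borel measurable. We write

$$
\varphi:=\frac{1+\sqrt5}{2},\qquad \gamma:=\sqrt{p(p-1)},
$$

so that $\gamma>1$ exactly when $p>\varphi$. The positive constants $c$ and $K$ may change between occurrences. They may depend on the plant and the cost weights, but not on the horizon, the sample size, or the library size. The same convention applies to $O$, $\Omega$, and $\Theta$.

## II. Problem Formulation

### A. Systems and Controllers

Consider

$$
x_{t+1}=g(x_t)\theta+u_t+w_t,\qquad t\ge0, \tag{1}
$$

where $x_t,u_t,w_t,\theta\in\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$. The initial state $x_0$ is deterministic, and $\theta$ is constant along each trajectory.

A *memoryless controller* is a sequence of maps $\pi_t:\mathbb R^m\to\mathbb R^m$ applied as $u_t=\pi_t(x_t)$. No continuity or growth restriction is placed on these maps.

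More generally, an *$L$-switched controller* consists of memoryless controllers $\pi^{(1)},\ldots,\pi^{(L)}$ applied as

$$
u_t=\pi_t^{(j_t)}(x_t), \tag{2}
$$

where $j_t\in\{1,\ldots,L\}$ is any function of $(\theta,w_0,\ldots,w_{t-1})$. This includes controllers with $L$ internal states and supervisors that observe the whole past and the true parameter. Memoryless controllers are the case $L=1$.

### B. Assumptions

**Assumption 1 (Growth of order $p$).** There are $p>1$ and $\underline g,\bar g>0$ such that

$$
|g(x)|\le\bar g\langle x\rangle^p\ \text{ for all }x,
\qquad
|g(x)|\ge\underline g\,|x|^p\ \text{ for }|x|\ge1 .
$$

**Assumption 2 (Parameter and disturbances).** The parameter $\theta$ has a bounded density supported in $[-1,1]^m$. The disturbances are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$ and are independent of $\theta$.

Any other bounded support reduces to $[-1,1]^m$ by rescaling $g$. These plants satisfy the system and noise assumptions of [1], with growth exponent $p$ in the state and $1$ in the input and disturbance.

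### C. Quadratic Cost and Objectives

For $Q,R\succ0$, define the trajectory cost and its mean by

$$
Z_\pi:=\sum_{t=0}^{T-1}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr)+x_T^\top Qx_T,
\qquad C(\pi):=\mathbb EZ_\pi .
$$

Let $\Pi$ be a finite library of memoryless controllers, each evaluated on $n$ i.i.d. trajectories. For a distribution $\mathcal P$ on $\Pi$, let $\bar C(\mathcal P):=\mathbb E_{\pi\sim\mathcal P}C(\pi)$, and let $\widetilde C(\mathcal P)$ be the corresponding average of empirical costs.

Fix a prior $\mathcal P_0$, a finite set $\Lambda\subset(0,\infty)$, and $\delta\in(0,1)$ independently of the data. For libraries with polynomial growth, Theorem 1 of [1] states that, with probability at least $1-\delta$,

$$
\bar C(\mathcal P)\le\widetilde C(\mathcal P)+\frac{\lambda B}{2n}
+\frac{\mathrm{KL}(\mathcal P\Vert\mathcal P_0)+\ln(|\Lambda|/\delta)}{\lambda} \tag{3}
$$

for all $\mathcal P\ll\mathcal P_0$ and $\lambda\in\Lambda$, where $B$ is an explicit constant $B_c$. The proof in [1] uses this constant only through

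$$
\max_{\pi\in\Pi}\mathbb EZ_\pi^2\le B, \tag{4}
$$

so (3) holds for every $B$ satisfying (4).

For plant (1), the recursion defining $B_c$ in [1] has $r_1\ge c\,p^{T/2}$, $r_{t+1}\ge c\,r_t^p$, and $B_c\ge c\,r_T^4$. Hence $\ln B_c=\Omega(Tp^T)$ for every library.

To measure the possible improvement, define

$$
C_T^\star:=\inf_\pi C(\pi),\qquad B_T^\star:=\inf_\pi\mathbb EZ_\pi^2,
$$

with infima over all memoryless controllers. Jensen's inequality and the independence of $w_t$ from the past give

$$
B_T^\star\ge(C_T^\star)^2,\qquad C_T^\star\ge\sigma^2\operatorname{tr}(Q)\,T . \tag{5}
$$

We have two objectives.

- **Objective 1 (fundamental limit):** to bound $C_T^\star$ and $B_T^\star$ from below, as done in Section III.
- **Objective 2 (controller construction):** to find libraries that attain this limit, as done in Section IV.

## III. Lower Bound on Achievable Performance

This section addresses Objective 1. The results hold even if the designer knows $g$ and all distributions exactly.

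### A. Lower Bound for Memoryless and Switched Controllers

**Theorem 1 (Golden-ratio lower bound).** Consider (1) under Assumptions 1 and 2 with $p>\varphi$.

(a) For every finite $L$ and every $L$-switched controller,

$$
\mathbb P\bigl(|x_t|\ge\exp(\gamma^t)\text{ for all }t\ge1\bigr)>0 .
$$

(b) There are $c,T_0>0$, depending only on the plant and $Q$, such that for $T\ge T_0$ every $L$-switched controller with $L\le e^{cT}$ satisfies

$$
C(\pi)\ge\exp\bigl(cT\gamma^T\bigr). \tag{6}
$$

*Proof sketch:* Suppose that three consecutive states have sizes $e^a$, $e^b$, and $e^{b'}$. By (1), the quantity $-\pi_t(x_t)/g(x_t)$ estimates $\theta$ with error about $e^{b-pa}$. Because of the noise, $x_t$ has only about $e^a$ distinguishable values per coordinate. This forces $b\ge(p-1)a$.

A second constraint comes from the pair $(x_t,x_{t+1})$, which determines $\theta$ to precision $e^{-pa}$. Each of the two states separately determines $\theta$ to precision $\varepsilon=\max\{e^{b-pa},e^{b'-pb}\}$. The leading digits of $\theta$ are therefore stored twice, which requires

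$$
pa+\ln(1/\varepsilon)\le a+b .
$$

Consequently,

$$
b\ge\bigl(p-\tfrac12\bigr)a\ge\gamma a
\qquad\text{or}\qquad
b'\ge(p-1)(a+b)\ge\gamma^2a .
$$

These inequalities fail by a given margin only with exponentially small probability. One large disturbance thus starts a sustained growth of $\ln|x_t|$ at rate $\gamma$, and a disturbance of size $\gamma^{T/2}$ gives (6). Appendix A contains the complete proof. $\square$

### B. Consequences for PAC–Bayes Guarantees

**Corollary 1 (Limit for every library and posterior).** Under the assumptions of Theorem 1 and for $T\ge T_0$, every distribution $\mathcal P$ over memoryless controllers has $\bar C(\mathcal P)\ge\exp(cT\gamma^T)$. For every library, any constant satisfying (4) is at least $\exp(2cT\gamma^T)$.

*Proof:* Average (6) over $\pi\sim\mathcal P$, and apply (5). $\square$

It follows that any upper bound on $\bar C(\mathcal P)$ valid with probability $1-\delta$ is at least $\exp(cT\gamma^T)$ with that probability. More data, a better prior, and an infinite class of feedforward networks all leave this conclusion unchanged.

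**Remark 1 (Role of consecutive states).** The first constraint in the sketch is a volume count of the kind used in data-rate theorems [13]. Alone, it yields growth only for $p>2$. The golden ratio comes from the second constraint, which shows that one step cannot both cancel the unknown term efficiently and pass an accurate estimate to the next step.

## IV. Probe-and-Cancel Controllers

This section addresses Objective 2. Remark 1 suggests giving the two tasks to alternate steps. Separate identification and control phases are familiar from adaptive control [14]. Here the only link between the phases is the plant state.

### A. Controller Construction

Let $\mathcal G:=\{\lfloor g(x)\rfloor:x\in\mathbb R^m\}\subset\mathbb Z$. We say that $g$ has *range exponent* $\kappa\in[0,1]$ if, for some $N_0\ge1$,

$$
\#\{k\in\mathcal G:2^i\le\langle k\rangle<2^{i+1}\}\le N_02^{\kappa i}
\qquad\text{for all }i\ge0 . \tag{7}
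$$

Every $g$ satisfies (7) with $\kappa=1$ and $N_0=3$. Appendix B constructs centers $z_k\in\mathbb R^m$, $k\in\mathcal G$, such that

$$
|z_k|\le K\langle k\rangle^{1+\kappa/m},
\qquad
D_k:=\{x:|x-z_k|<2\langle k\rangle\}\ \text{ are disjoint}. \tag{8}
$$

---

**Algorithm 1: Probe-and-Cancel Controller $\pi^{\mathrm{pc}}$**

**Require:** The map $g$, the centers in (8), the time $t$, and the current state $x$.

1. If $t$ is even, return $u=z_{\lfloor g(x)\rfloor}$.
2. If $t$ is odd and $x\in D_k$ for some $k\ne0$, set $\hat\theta(x)=(x-z_k)/k$. Otherwise set $\hat\theta(x)=0$.
3. Return $u=-g(x)\hat\theta(x)$.

---

At an even time, the controller lets the plant amplify $\theta$. It adds an offset so that the cell containing the next state identifies the amplification factor. At an odd time, it reads $\theta$ from the position inside that cell and cancels the nonlinear term. The controller uses $g$, but not the distribution of $\theta$ or the noise level.

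### B. Second-Moment Bound and PAC–Bayes Learning

To obtain a library, we allow arbitrary bounded corrections, such as neural networks with a final $\tanh$ hidden layer.

**Theorem 2 (Probe-and-cancel bound).** Consider (1) under Assumptions 1 and 2, and let $g$ have range exponent $\kappa$. Define

$$
q:=p\Bigl(1+\frac\kappa m\Bigr),\qquad
\nu:=p(q-1)=p(p-1)+\frac{\kappa p^2}{m}.
$$

For each $V\ge0$ there is a constant $K$, independent of the distribution of $\theta$, with the following property. Every controller $\pi_t=\pi_t^{\mathrm{pc}}+v_t$ with $\sup_{t,x}|v_t(x)|\le V$ satisfies $|\pi_t(x)|\le K\langle x\rangle^q$ and, for all $T\ge1$,

$$
\mathbb EZ_\pi^2\le
\begin{cases}
KT^2,&\nu<1,\\[2pt]
\exp\bigl(KT\nu^{T/2}\bigr),&\nu\ge1 .
\end{cases} \tag{9}
$$

*Proof sketch:* Starting from a state of size $A$, the probing step produces a state of size at most about $A^q$. This state determines $\theta$ to precision about $A^{-p}$, so the canceling step leaves a state of size at most about $A^{pq-p}=A^\nu$. A decoding error requires a disturbance comparable to the amplification factor, in which case the resulting state is polynomial in that disturbance. Iterating and taking Gaussian moments gives (9). Appendix B contains the complete proof. $\square$

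These controllers meet the growth assumption of [1]. Suppose that $\nu<1$, and take a library of $L$ such controllers with a uniform prior. Apply (3) with $B=KT^2$ and the single value $\lambda=\sqrt{2n\ln(L/\delta)/B}$. With probability at least $1-\delta$, every posterior satisfies

$$
\frac{\bar C(\mathcal P)}{T}\le\frac{\widetilde C(\mathcal P)}{T}
+K\sqrt{\frac{\ln(L/\delta)}{n}} .
$$

In this regime, the number of trajectories needed to certify the cost per step does not grow with the horizon.

## V. Examples and Comparisons

### A. Sharp Rates for a Staircase Nonlinearity

Consider the power law with its argument rounded down to a power of two:

$$
g(x)=2^{\,p\lfloor\log_2\langle x\rangle\rfloor}. \tag{10}
$$

Assumption 1 holds with $\bar g=1$ and $\underline g=2^{-p}$. Consecutive values of $g$ have ratio $2^p>2$, so each interval $[2^i,2^{i+1})$ contains at most one of them. Thus (7) holds with $\kappa=0$, and $\nu=\gamma^2$. Combining (5), (6), and (9) gives the following result.

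**Corollary 2 (Exact threshold and rate).** Consider (1) with the nonlinearity (10) under Assumption 2, in any dimension $m\ge1$. As $T\to\infty$,

$$
\begin{aligned}
1<p<\varphi:&\qquad C_T^\star=\Theta(T),& B_T^\star&=\Theta(T^2),\\
p>\varphi:&\qquad \ln C_T^\star=\Theta(T\gamma^T),& \ln B_T^\star&=\Theta(T\gamma^T).
\end{aligned}
$$

Hence the threshold $\varphi$, the base $\gamma$, and the factor $T$ in (6) cannot be improved under Assumptions 1 and 2.

### B. Power-Law Nonlinearities

For $g(x)=\|x\|^p$, and for any other $g$ satisfying Assumption 1, Theorem 2 applies with $\kappa=1$. It gives $C_T^\star=\Theta(T)$ whenever

$$
1<p<p_m:=\frac{1+\sqrt{5+4/m}}{2(1+1/m)} .
$$

For $m=2,3,10,100$, the value $p_m$ exceeds $1.21$, $1.31$, $1.51$, and $1.60$, respectively, and $p_m\to\varphi$ as $m\to\infty$.

For $p>\varphi$ and large $T$, the two theorems give

$$
cT\,[p(p-1)]^{T/2}\le\ln C_T^\star\le KT\Bigl[p(p-1)+\frac{p^2}{m}\Bigr]^{T/2}.
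$$

For the polynomial nonlinearity $g(x)=\|x\|^2$, the lower and upper bases are $\sqrt2$ and $\sqrt{2+4/m}$. We do not determine the exact threshold or base for the power law in a fixed dimension. In particular, $p_1=1$, so Theorem 2 gives no linear-cost regime for the scalar power law.

### C. Comparison with Memory and Larger Libraries

The next result shows that the restrictions on the controller in Theorem 1 are needed. Part (a) is a moment version of the stabilization results in [2], [3], and its threshold is not new. Both parts are proved in Appendix C.

**Proposition 1.** Consider (1) under Assumptions 1 and 2.

(a) If $p<4$, a controller depending only on $(x_t,x_{t-1},u_{t-1})$ has expected cost at most $KT$.

(b) For every $p>1$ and $T\ge1$, some $L$-switched controller with $L\le e^{KT}$ has expected cost at most $KT$.

Part (b) shows that the library size in Theorem 1(b) is optimal up to the constant in its exponent. The table summarizes the comparison for the staircase (10).

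| Growth exponent | Constant $B_c$ of [1] | Best memoryless cost | Best cost with memory |
|---|---|---|---|
| $1<p<\varphi$ | $\exp\Omega(Tp^T)$ | $\Theta(T)$ | $\Theta(T)$ |
| $\varphi<p<4$ | $\exp\Omega(Tp^T)$ | $\exp\Theta(T\gamma^T)$ | $\Theta(T)$ |

The doubly exponential separation in the second row holds for every $g$ satisfying Assumption 1. For example, on the scalar plant $x_{t+1}=\theta x_t^2+u_t+w_t$, every memoryless controller has cost $\exp\Omega(T2^{T/2})$. Storing one past state and input reduces the cost to $O(T)$.

## VI. Conclusion and Future Work

For plant (1) with growth exponent above the golden ratio, doubly exponential cost is unavoidable for memoryless controllers, and hence for any guarantee on their expected cost. The base cannot be smaller than $\sqrt{p(p-1)}$, and a staircase nonlinearity attains both this base and the threshold. For $\varphi<p<4$, the results favor learning over libraries of controllers with memory.

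Two questions remain open. One is the exact threshold for the power law in a fixed dimension. The other is the behavior at $p=\varphi$, where our bounds for the staircase range from linear to exponential in $T$.

## Appendix A: Proof of Theorem 1

### A. Two Volume Inequalities

**Lemma 1.** Let $\theta$ and $X$ be random vectors in $\mathbb R^m$. Suppose that both the density of $\theta$ and the joint density of $(\theta,X)$ are at most $M$. Let $w$ be independent of $(\theta,X)$. For arbitrary maps $h,\alpha,\beta:\mathbb R^m\to\mathbb R^m$, put $Y=g(X)\theta+h(X)+w$. Then, for all $A,A',G,\varepsilon>0$,

$$
\mathbb P\bigl(|X|\le A,\ |\theta-\alpha(X)|\le\varepsilon\bigr)\le M(4A\varepsilon)^m. \tag{11}
$$

Moreover, the event

$$
E:=\bigl\{|X|\le A,\ |g(X)|\ge G,\ |Y|\le A',\ |\theta-\alpha(X)|\le\varepsilon,\ |\theta-\beta(Y)|\le\varepsilon\bigr\}
$$

satisfies

$$
\mathbb P(E)\le M\Bigl(\frac{64\,\varepsilon AA'}{G}\Bigr)^{m/2}. \tag{12}
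$$

*Proof:* The pairs $(\theta,X)$ in (11) form a set of volume $(2A)^m(2\varepsilon)^m$, which proves (11).

For (12), partition $\mathbb R^m$ into a grid of half-open cubes $I$ of side $\varepsilon$. Let $I^+$ be the concentric closed cube of side $3\varepsilon$, and define

$$
\begin{aligned}
U_I&:=\{x:|x|\le A,\ |g(x)|\ge G,\ \alpha(x)\in I^+\},\\
U_I'&:=\{y:|y|\le A',\ \beta(y)\in I^+\}.
\end{aligned}
$$

Each point belongs to at most $4^m$ cubes $I^+$. Hence

$$
\sum_I\operatorname{vol}(U_I)\le(8A)^m,\qquad
\sum_I\operatorname{vol}(U_I')\le(8A')^m .
$$

Let $E_I:=E\cap\{\theta\in I\}$. The density bound for $\theta$ gives $\mathbb P(E_I)\le M\varepsilon^m$.

On $E_I$ we also have $X\in U_I$ and $Y\in U_I'$. For fixed $w$ and $x\in U_I$, the set $\{\vartheta:g(x)\vartheta+h(x)+w\in U_I'\}$ has volume at most $G^{-m}\operatorname{vol}(U_I')$. Conditioning on $w$ and using the joint density bound gives

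$$
\mathbb P(E_I)\le MG^{-m}\operatorname{vol}(U_I)\operatorname{vol}(U_I').
$$

Take the geometric mean of the two bounds and sum over $I$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(E)\le M\Bigl(\frac\varepsilon G\Bigr)^{m/2}
\sum_I\sqrt{\operatorname{vol}(U_I)\operatorname{vol}(U_I')}
\le M\Bigl(\frac{64\,\varepsilon AA'}{G}\Bigr)^{m/2}. \qquad\square
$$

### B. A Large Initial Disturbance

Fix an $L$-switched controller. If it is specified only for $t<T$, extend it by zero inputs. Let $\ell_\star\ge1$ and $H:=4e^{\ell_\star}$. Denote by $\mathbb P_\star$ the law in which $w_0$ is uniform on $[-H,H]^m$, with all other distributions and all independence relations unchanged.

The Gaussian density is at least $c\,e^{-mH^2/(2\sigma^2)}$ on this cube, and the uniform density is at most one. Hence, for every event $\mathcal E$,

$$
\mathbb P(\mathcal E)\ge\exp\bigl(-Ke^{2\ell_\star}\bigr)\,\mathbb P_\star(\mathcal E). \tag{13}
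$$

For $t\ge1$, conditional on $(\theta,w_0,\ldots,w_{t-2})$, the state $x_t$ is a translate of $w_{t-1}$. Thus, under $\mathbb P_\star$, the triple $(\theta,x_t,w_t)$ satisfies the hypotheses of Lemma 1. The constant $M$ does not depend on $t$, $\ell_\star$, or the controller.

Define the integer levels $\ell_t:=\lceil\ln\langle x_t\rangle\rceil$, and put $g_0:=\underline g\,e^{-p}$. Then $|x_t|\le e^{\ell_t}$, and

$$
\ell_t\ge1\quad\Longrightarrow\quad
|x_t|>e^{\ell_t-1},\qquad |g(x_t)|\ge g_0e^{p\ell_t}. \tag{14}
$$

Given $\theta$, the state $x_1$ is uniform on a cube of side $8e^{\ell_\star}$. Therefore

$$
\mathbb P_\star(\ell_1<\ell_\star)\le4^{-m}\le\tfrac14 . \tag{15}
$$

### C. Growth over One or Two Steps

For $0<\mu\le1/(10p)$, call a time $t$ *$\mu$-regular* if both

$$
\ell_{t+1}\ge(p-1-\mu)\ell_t \tag{16}
$$

and

$$
\ell_{t+1}\ge(\gamma-\mu)\ell_t
\quad\text{or}\quad
\ell_{t+2}\ge(\gamma^2-p\mu)\ell_t \tag{17}
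$$

hold. Since $p>\varphi$, we have

$$
p-1-\mu\ge\tfrac12,\qquad \gamma^2-p\mu\ge\tfrac12,\qquad 1<\gamma<p-\tfrac12 . \tag{18}
$$

**Lemma 2.** For all integers $t,a\ge1$,

$$
\mathbb P_\star(\ell_t=a,\ t\text{ is not }\mu\text{-regular})\le KL^2a\,e^{-\mu a/2},
$$

where $K$ depends only on the plant.

*Proof:* By Markov's inequality, $\max\{|w_t|,|w_{t+1}|\}>e^{a/2}$ has probability at most $Ke^{-a}$. We exclude this event from now on.

Put $\alpha_s^{(j)}(x):=-\pi_s^{(j)}(x)/g(x)$ when $g(x)\ne0$, and zero otherwise. Whenever $g(x_s)\ne0$, the dynamics give

$$
\theta-\alpha_s^{(j_s)}(x_s)=\frac{x_{s+1}-w_s}{g(x_s)} . \tag{19}
$$

*Case 1: $\ell_t=a$ and (16) fails.* By (14), (18), and (19),

$$
|\theta-\alpha_t^{(j_t)}(x_t)|\le2g_0^{-1}e^{-(1+\mu)a}.
$$

Apply (11) with $A=e^a$ to each of the $L$ maps $\alpha_t^{(j)}$. A union bound shows that this case has probability at most $KLe^{-m\mu a}$.

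*Case 2: $\ell_t=a$, (16) holds, and (17) fails.* Fix the value $b$ of $\ell_{t+1}$. It satisfies

$$
(p-1-\mu)a\le b<(\gamma-\mu)a. \tag{20}
$$

In particular, $b\ge1$, and there are at most $\gamma a$ possible values. By (14), (18), and (19),

$$
\begin{aligned}
|\theta-\alpha_t^{(j_t)}(x_t)|&\le\varepsilon_0:=2g_0^{-1}e^{b-pa},\\
|\theta-\alpha_{t+1}^{(j_{t+1})}(x_{t+1})|&\le\varepsilon_1:=2g_0^{-1}e^{(\gamma^2-p\mu)a-pb}.
\end{aligned}
$$

Set $A=e^a$, $A'=e^b$, $G=g_0e^{pa}$, and $\varepsilon=\max\{\varepsilon_0,\varepsilon_1\}$. The upper bound in (20), together with $\gamma<p-\frac12$, gives

$$
\frac{\varepsilon_0AA'}{G}=2g_0^{-2}e^{2b-(2p-1)a}\le2g_0^{-2}e^{-2\mu a}.
$$

The lower bound in (20) gives $(p-1)(a+b)\ge\gamma^2a-(p-1)\mu a$, so

$$
\frac{\varepsilon_1AA'}{G}=2g_0^{-2}e^{(\gamma^2-p\mu)a-(p-1)(a+b)}\le2g_0^{-2}e^{-\mu a}.
$$

The part of this case on which $(j_t,j_{t+1})=(j,j')$ is contained in the event $E$ of Lemma 1 with

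$$
X=x_t,\quad w=w_t,\quad h=\pi_t^{(j)},\quad \alpha=\alpha_t^{(j)},\quad \beta=\alpha_{t+1}^{(j')}.
$$

This is an inclusion of events, so no conditioning on the switching signal is involved. By (12), its probability is at most $Ke^{-m\mu a/2}$. Summing over $b$, $j$, and $j'$, and adding Case 1 and the excluded event, proves the lemma. $\square$

### D. Iteration over the Horizon

Let $\mu_t:=1/(10pt^2)$. Define $\mathcal E$ to be the event that $\ell_1\ge\ell_\star$ and that every $t\ge1$ with $\ell_t\ge\frac45\ell_\star\gamma^{t-1}$ is $\mu_t$-regular.

Put $c_1:=\frac15\inf_{t\ge1}\mu_t\gamma^{t-1}$, which is positive because $\gamma>1$. For $a\ge\frac45\ell_\star\gamma^{t-1}$, splitting the exponent gives

$$
e^{-\mu_ta/2}\le e^{-c_1\ell_\star}\,e^{-\mu_t\gamma^{t-1}/10}\,e^{-\mu_ta/8}.
$$

Also, $\sum_{a\ge1}ae^{-\mu_ta/8}\le Kt^4$. Lemma 2 and (15) now yield

$$
\mathbb P_\star(\mathcal E^c)
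\le\frac14+KL^2e^{-c_1\ell_\star}\sum_{t\ge1}t^4e^{-\mu_t\gamma^{t-1}/10}.
$$

The series converges. Hence there is $K_0\ge1$, depending only on the plant, such that

$$
\ell_\star\ge K_0(1+\ln L)\quad\Longrightarrow\quad\mathbb P_\star(\mathcal E)\ge\tfrac12 . \tag{21}
$$

Next, let $\rho_t:=\prod_{1\le s<t}(1-p\mu_s)$. This sequence is decreasing, and $\rho_t\ge1-\frac1{10}\sum_{s\ge1}s^{-2}>\frac45$. Call $t$ an *anchor* if $\ell_t\ge\rho_t\ell_\star\gamma^{t-1}$.

On $\mathcal E$, time $1$ is an anchor, and every anchor $t$ is $\mu_t$-regular. Since

$$
\gamma-\mu_t\ge\gamma(1-p\mu_t),\qquad
\gamma^2-p\mu_t\ge\gamma^2(1-p\mu_t),
$$

condition (17) implies that $t+1$ or $t+2$ is again an anchor. Thus every positive time is an anchor or immediately follows one. In the latter case, (16) and (18) show that its level is at least half the level of that anchor. Consequently, on $\mathcal E$,

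$$
\ell_t\ge\tfrac25\,\ell_\star\gamma^{t-2}\qquad\text{for all }t\ge1 . \tag{22}
$$

For part (a), take $\ell_\star=\max\{5\gamma^2,K_0(1+\ln L)\}$. By (13) and (21), $\mathbb P(\mathcal E)>0$. On $\mathcal E$, (14) and (22) give $\ln|x_t|>2\gamma^t-1\ge\gamma^t$.

For part (b), take $\ell_\star=\frac T2\ln\gamma$. The condition in (21) holds if $T\ge4K_0/\ln\gamma$ and $\ln L\le T\ln\gamma/(4K_0)$. Since $Z_\pi\ge\lambda_{\min}(Q)|x_T|^2$ and $e^{2\ell_\star}=\gamma^T$, equations (13), (14), and (22) give

$$
\ln C(\pi)\ge\tfrac25\,T\gamma^{T-2}\ln\gamma-K\gamma^T .
$$

The right-hand side is at least $cT\gamma^T$ for all $T$ beyond a value depending only on the plant and $Q$. This proves (6). $\square$

## Appendix B: Proof of Theorem 2

Constants in this appendix may depend on $V$ and $N_0$. The only property of $\theta$ used is $|\theta|\le1$.

### A. Construction of the Cells

By (7), the $i$th dyadic block requires at most $N_02^{\kappa i}$ open cubes, each of side less than $2^{i+3}$. They fit disjointly, in a grid, inside a cube of side

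$$
S_i:=2^{i+3}\bigl\lceil(N_02^{\kappa i})^{1/m}\bigr\rceil .
$$

Place these larger cubes consecutively along the first coordinate axis, starting at the origin. Every center in block $i$ then has norm at most $S_0+\cdots+S_i\le K2^{i(1+\kappa/m)}$. This proves (8).

Since $\langle\lfloor g(x)\rfloor\rangle\le K\langle x\rangle^p$, $|\hat\theta(x)|\le2$, and $q\ge p$, we also obtain $|\pi_t(x)|\le K\langle x\rangle^q$.

### B. Two-Step Recursion

Fix an even $t$. Put $k=\lfloor g(x_t)\rfloor$ and $W_t:=1+V+|w_t|+|w_{t+1}|$. Then

$$
x_{t+1}=z_k+k\theta+d_t,\qquad
d_t:=(g(x_t)-k)\theta+v_t(x_t)+w_t,
$$

with $|d_t|\le W_t$. By (8) and the dynamics,

$$
\begin{aligned}
\langle x_{t+1}\rangle&\le K\max\{|k|,W_t\}^{q/p},\\
|x_{t+2}|&\le\bar g\langle x_{t+1}\rangle^p\,|\theta-\hat\theta(x_{t+1})|+W_t .
\end{aligned} \tag{23}
$$

If $|k|>W_t$, then $|x_{t+1}-z_k|<2|k|$, so $x_{t+1}\in D_k$. Hence $|\theta-\hat\theta(x_{t+1})|\le W_t/|k|$, and (23) gives

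$$
|x_{t+2}|\le KW_t|k|^{q-1}\le KW_t\langle x_t\rangle^\nu .
$$

If $|k|\le W_t$, we use $|\theta-\hat\theta(x_{t+1})|\le3$ and obtain $|x_{t+2}|\le KW_t^q$.

Let $\xi_t:=K_1W_t^q$ for a sufficiently large constant $K_1\ge1$. In both cases,

$$
\langle x_{t+2}\rangle\le\xi_t\langle x_t\rangle^\nu . \tag{24}
$$

Moreover, $|u_t|\le K\langle x_t\rangle^q$ and $|u_{t+1}|\le K\langle x_{t+1}\rangle^p$. By (23), after enlarging $K_1$,

$$
\max\{|x_t|,|u_t|,|x_{t+1}|,|u_{t+1}|\}\le\xi_t\langle x_t\rangle^{pq}. \tag{25}
$$

### C. Moments of the Cost

The variables $\xi_0,\xi_2,\ldots$ are i.i.d., and $\xi_t$ is independent of $x_t$. Gaussian moment bounds give $(\mathbb EW_t^r)^{1/r}\le K\sqrt{2+r}$ for all $r>0$. Therefore

$$
\psi(s):=\ln\mathbb E\xi_0^s\le Ks\ln(2+s),\qquad s>0 .
$$

Iterating (24) and using independence,

$$
\ln\mathbb E\langle x_{2i}\rangle^s\le s\nu^i\ln\langle x_0\rangle+\sum_{j=0}^{i-1}\psi(s\nu^j). \tag{26}
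$$

Take $s=4pq$. The right-hand side is at most $K$ if $\nu<1$, and at most $K(i+1)\nu^i$ if $\nu\ge1$. Finally, (25) and the Cauchy–Schwarz inequality give

$$
\mathbb EZ_\pi^2\le KT^2\max_{0\le i\le T/2}\mathbb E\langle x_{2i}\rangle^{4pq}.
$$

This proves (9). $\square$

## Appendix C: Proof of Proposition 1

### A. One Step of Memory

Set $x_t=w_t=0$ for $t<0$. If $|x_{t-1}|\ge1$, let $\hat\theta_t$ be the coordinatewise projection of $(x_t-u_{t-1})/g(x_{t-1})$ onto $[-1,1]^m$. Otherwise let $\hat\theta_t=0$. Apply $u_t=-g(x_t)\hat\theta_t$.

In both cases, $|\theta-\hat\theta_t|\le K\langle w_{t-1}\rangle\langle x_{t-1}\rangle^{-p}$. With $y_t:=\ln\langle x_t\rangle\ge0$, it follows that

$$
y_{t+1}\le p\max\{y_t-y_{t-1},0\}+\zeta_t,
\qquad
\zeta_t:=\ln\bigl(K\langle w_{t-1}\rangle\langle w_t\rangle\bigr). \tag{27}
$$

Taking $K\ge\langle x_0\rangle$ makes (27) valid for all integers $t$.

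Fix $p'\in(p,4)$, put $\eta:=1-p/p'$, and choose an integer $N$ with $(N-1)(2/\sqrt{p'}-1)\ge1$. We claim that

$$
y_t\le\frac{4^N}{\eta}\max_{t-N\le s<t}\zeta_s . \tag{28}
$$

Whenever $\eta y_{s+1}>\zeta_s$, inequality (27) gives

$$
0<y_{s+1}\le p'(y_s-y_{s-1}), \tag{29}
$$

and in particular $y_s\ge y_{s+1}/4$. If (28) fails, backward induction therefore gives (29) for $s=t-1,\ldots,t-N$.

For these $s$, the ratios $\tau_s:=y_{s-1}/y_s$ lie in $[0,1)$. For $t-N\le s\le t-2$, (29) reads $\tau_{s+1}(1-\tau_s)\ge1/p'$. The arithmetic–geometric mean inequality then gives

$$
\tau_{s+1}-\tau_s\ge2/\sqrt{p'}-1 .
$$

Summing yields $\tau_{t-1}\ge1$, a contradiction. This proves (28).

By (28), $\langle x_t\rangle$ is bounded by a fixed polynomial in the norms of the last $N+1$ disturbances. Each of its moments is thus bounded uniformly in $t$. Since $|u_t|\le\bar g\langle x_t\rangle^p$, the expected cost is at most $KT$.

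### B. An Exponentially Large Library

Let $H\ge\langle x_0\rangle$ and $\varepsilon:=1/(\bar g(2H)^p)$. Choose an $\varepsilon$-net $\theta^{(1)},\ldots,\theta^{(L)}$ in $[-1,1]^m$ with $L\le KH^{pm}$. Put $\pi_t^{(j)}(x)=-g(x)\theta^{(j)}$, and let the supervisor select a net point nearest to $\theta$.

On the event $F:=\{\max_{t<T}|w_t|\le H\}$, induction gives $|x_{t+1}|\le1+|w_t|\le2H$ for all $t<T$. Hence $\mathbb E[Z_\pi\mathbf 1_F]\le KT$.

On every trajectory, $\langle x_{t+1}\rangle\le K\langle w_t\rangle\langle x_t\rangle^p$ and $|u_t|\le\bar g\langle x_t\rangle^p$. The calculation in (26), applied to single steps with $p$ in place of $\nu$, gives $\mathbb EZ_\pi^2\le\exp(K_2Tp^T)$ with $K_2$ independent of $H$. Also,

$$
\mathbb P(F^c)\le2mT\,e^{-H^2/(2\sigma^2)}.
$$

Take $H=K_3\sqrt{Tp^T}$ with $K_3$ sufficiently large. The Cauchy–Schwarz inequality gives $\mathbb E[Z_\pi\mathbf 1_{F^c}]\le1$, and $L\le e^{KT}$. $\square$
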